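# A sharp threshold for proximal causal inference in feedback systems with unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy variables can remove unmeasured confounding when causation runs in one direction and, in linear models, when two variables affect each other. We determine how much confounding they can remove when the feedback is nonparametric. We consider $p$ variables that all affect one another through smooth, heterogeneous and nonseparable mechanisms. The hidden confounder has $k$ levels, and each variable has one proxy with $r$ categories. We prove that generic identification has a threshold at $k=r^{p-1}/p$, up to an explicit error of smaller order. Below the threshold, the observed law determines every interventional distribution. Above it, even the population dose–response distribution of a single variable can be changed without changing the observed law. For two variables, $2k+1$ categories suffice and $2k-2$ do not, so feedback doubles the number needed for a one-way effect. In larger systems no proxy needs to be as rich as the confounder: $p$ binary proxies can handle about $2^{p-1}/p$ levels. We also give a consistent minimum distance estimator.

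**Keywords:** bidirectional causality, nonparametric identification, proximal causal inference, simultaneous equations, unmeasured confounding.

## 1 Introduction

Many quantities in economics, biology and the social sciences are determined jointly. Prices and quantities respond to each other, as do the expression levels of genes and the behaviours of people in a group. Observational studies of such systems face two obstacles at once. Each variable is both a cause and an effect, and all of them may share causes that were never recorded.

Proximal causal inference addresses the second obstacle with variables that carry information about the hidden confounder (Kuroki and Pearl, 2014; Miao et al., 2018; Shi et al., 2020; Cui et al., 2024; Tien, 2022). For a one-way effect and a confounder with $k$ levels, Miao et al. (2018) showed that two proxies with $k$ categories each suffice, under a rank condition and with no restriction on functional form. Latent class methods work with several coarser measurements (Allman et al., 2009; see Saha et al., 2026, for a causal application). Both approaches need a proxy that is conditionally independent of some primary variable. Feedback destroys this independence, because a proxy that moves one variable moves them all.

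Min et al. (2025) brought proxies into a feedback model. They identified both coefficients of a linear system of two equations and named nonparametric models as a problem for future work. Later work treats probit models with instruments (Deng et al., 2026) and linear models with many possibly invalid instruments (Mo and Zhao, 2026). In econometrics, Matzkin (2008) and Berry and Haile (2018) identify nonparametric simultaneous equations with scalar errors, an index structure and continuous exogenous instruments. Masten (2018) allows random coefficients in linear equations. None of these results says how much confounding a given set of proxies can remove from a nonparametric feedback system.

In this paper we answer that question for systems of any size. With $p$ variables and $r$ categories per proxy, the critical number of confounder levels is

$$\kappa=r^{p-1}/p .$$

For generic smooth mechanisms, all interventional distributions are identified when $k$ is a little below $\kappa$, and identification fails when $k$ is a little above it. The first statement is global: it excludes all competing models with at most $k$ levels, whether or not they are generic or close to the truth. The second produces exactly equivalent models. To our knowledge neither bound was known for any $p$.

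The proofs adapt three existing ideas. Comparing the tangent spaces of competing decompositions is standard for finite-dimensional mixtures (Chiantini and Ciliberto, 2002; Massarenti and Mella, 2024). Our unknowns are functions, so we compare symbols of differential operators instead. We control their dimensions by the stationarity argument of Ådlandsvik (1987), Nenashev (2017) and Taveira Blomenhofer and Casarotti (2023). The converse follows the method of Gromov (1986) for underdetermined differential equations. Differential algebra has long been used to study parametric identifiability (Ljung and Glad, 1994).

Section 2 introduces the model and states both halves of the threshold. Section 3 treats estimation, Section 4 evaluates the bounds numerically, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Background and Preliminaries

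We observe primary variables $X=(X_1,\dots,X_p)\in\mathbb R^p$ and proxies $Z=(Z_1,\dots,Z_p)\in\{0,\dots,r-1\}^p$, where $p,r\ge2$. The confounder $U\in\{1,\dots,k\}$ is unobserved, and $\pi_u=\mathrm{pr}(U=u)>0$. We call its levels *classes*. Baseline covariates can be conditioned on throughout and are omitted. The structural equations are

$$X_i=f_i(X_{-i},Z_i,U,\epsilon_i),\qquad i=1,\dots,p. \tag{1}$$

The functions $f_i$ are unknown, and the errors $\epsilon_i$ may have any dimension. For $p=2$ this is the graph of Min et al. (2025), with $Z_1$ and $Z_2$ as the negative control exposure and outcome. Define

$$F_{iu}(x,z)=\mathrm{pr}\{f_i(x_{-i},Z_i,U,\epsilon_i)\le x_i,\ Z_i=z\mid U=u\}.$$

This function describes how $X_i$ responds, within class $u$, when the other variables are set to $x_{-i}$. We write $\partial_j=\partial/\partial x_j$.

**Assumption 1.**

(i) The pairs $(Z_i,\epsilon_i)$, $i=1,\dots,p$, are mutually independent given $U$.

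(ii) Each $f_i$ is continuously differentiable in $x_{-i}$, with $|\partial_jf_i|\le b_{ij}$ for a matrix $b$ with zero diagonal and spectral radius less than one.

(iii) Each $F_{iu}(\cdot,z)$ is infinitely differentiable.

Part (i) says that $U$ is the only common cause. It allows $Z_i$ and $\epsilon_i$ to be dependent. In particular, a continuous proxy may be cut into $r$ categories and the remaining information absorbed into $\epsilon_i$. Part (ii) is the nonlinear form of the stability condition $|\beta_{x\to y}\beta_{y\to x}|<1$ of Min et al. (2025). It gives (1) a unique solution, also after intervention (for this interpretation of cycles, see Lauritzen and Richardson, 2002, and Bongers et al., 2021).

For a proper subset $I$ of $\{1,\dots,p\}$, let $X_{-I}(x_I)$ solve the equations outside $I$ when $X_I$ is set to $x_I$. The laws of these vectors are the *interventional distributions*. They determine the total and controlled direct effects among the primary variables.

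**Proposition 1.** *Under Assumption 1, $(X_{-I}(x_I),Z_{-I})$ has density*

$$\sum_{u=1}^k\pi_u\det\big[\partial_jF_{iu}(x,z_i)\big]_{i,j\notin I}. \tag{2}$$

*Taking $I=\emptyset$ gives the observed density $P(x,z)$.*

For scalar invertible errors, (2) is the usual change of variables. In general it is a formula of Kac–Rice type (Azaïs and Wschebor, 2009), and it requires no rank invariance.

### 2.2 Identification under the feedback causal model

The data provide $N=r^p$ functions of $x$, namely the $P(\cdot,z)$. Each class contributes $d=rp$ unknown functions of $x$. The two counts balance at $k=N/d=\kappa$. Counting proves nothing here, however. Equation (2) is a nonlinear system of partial differential equations, and its solutions could contain free functions of fewer variables.

To say what *generic* means, fix $\pi$ and a matrix $b$ as in Assumption 1 with positive off-diagonal entries. Let $\mathcal F$ be the set of smooth arrays $F=(F_{iu})$ with two properties:

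- $\partial_iF_{iu}>0$, and $|\partial_jF_{iu}|<b_{ij}\,\partial_iF_{iu}$ for $j\neq i$.
- $F_{iu}(x,z)$ tends to $0$ as $x_i\to-\infty$ and to $q_{iu}(z)$ as $x_i\to\infty$, where $q_{iu}$ is a probability vector not depending on $x_{-i}$.

Every $F\in\mathcal F$ comes from a model satisfying Assumption 1. To see this, give $Z_i$ the law $q_{iu}$ in class $u$, take $\epsilon_i$ uniform on $(0,1)$, and let $f_i$ be the root $x_i$ of $F_{iu}(x,Z_i)=\epsilon_iq_{iu}(Z_i)$. The set $\mathcal F$ is open in the Whitney $C^\infty$ topology. A property is *generic* if it holds on an open dense subset of $\mathcal F$.

It is convenient to absorb the class probabilities into the first equation. Put

$$A_{1u}=\pi_uF_{1u},\qquad A_{iu}=F_{iu}\quad(i\ge2).$$

A *differential polynomial* $Q$ is a polynomial in finitely many derivatives of $A$, so $Q(A)$ is a function of $x$. A function is *nowhere flat* if there is no point at which it vanishes together with all its derivatives.

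**Theorem 1.** *Suppose that one of the following holds:*

*(a) $p=2$ and $k<r/2$;*

*(b) $p\ge3$ and $k\le\kappa-(r-1)p^2$;*

*(c) $p\ge 3$, $k=1$ and $(p,r)\ne(3,2)$.*

*Then there is a nonzero differential polynomial $Q$, depending only on $(p,r,k)$, with the following properties.*

*(i) Let a model with $k$ classes satisfy Assumption 1, with $Q(A)$ nowhere flat. Then every model that satisfies Assumption 1, has at most $k$ classes and gives the same law of $(X,Z)$ has the same interventional distributions.*

*(ii) If $p\ge3$, the two models in (i) also have the same $\pi$ and $F$, up to relabelling of the classes.*

*(iii) The condition that $Q(A)$ is nowhere flat is generic.*

The condition on $Q$ plays the role of the nonlinearity condition of Min et al. (2025). For real-analytic $F$, it holds as soon as $Q(A)$ is nonzero at one point. The competing model in (i) need not satisfy it, and may have a different matrix $b$.

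In case (b), $k$ may be exponentially larger than $r$, so no single proxy is complete for $U$. The result also does not follow from latent class analysis of $Z$. That analysis can recover the law of $(Z,U)$, but not the law of $X$ given $(Z,U)$, because $X$ depends on every proxy. Case (c) concerns systems without confounding. It shows that one binary instrument per equation generically identifies a nonseparable system of four or more equations.

### 2.3 Nonidentification above the threshold

The converse concerns a population quantity, the dose–response distribution

$$\tau_i(x)=\mathrm{pr}\{X_i(x_{-i})\le x_i\}=\sum_{u,z}\pi_uF_{iu}(x,z).$$

**Theorem 2.** *Suppose that $p=2$ and $k\ge\lceil r/2\rceil+1$, or that $p\ge3$ and $k\ge\lfloor\kappa\rfloor+rp$. For generic $F\in\mathcal F$ and every $i$, there is an open ball $O\subset\mathbb R^p$ with the following property. For every smooth $h$ compactly supported in $O$ and every sufficiently small $|t|$, some $F^t\in\mathcal F$ gives exactly the same law of $(X,Z)$ as $F$, with the same $\pi$, and has dose–response distribution $\tau_i+th$.*

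Thus the data leave a whole function undetermined. Choosing $h$ with $\int h\,dx_i\not\equiv0$ shows that the mean dose–response curve, when it exists, is not identified either.

**Corollary 1.** *Fix $\varepsilon>0$. If $p+r$ is large enough, the interventional distributions are generically identified for every $k\le(1-\varepsilon)r^{p-1}/p$, and generically not identified for every $k\ge(1+\varepsilon)r^{p-1}/p$.*

For $p=2$ this is immediate. For $p\ge3$, both error terms are at most $rp^2$, and $rp^2/\kappa=p^3/r^{p-2}\to0$.

## 3 Estimation

Suppose that we observe $n$ independent copies of $(X,Z)$. Let $\mathcal K$ be a set of pairs $(\pi,F)$ arising from $k$-class models that satisfy Assumption 1. Assume that $\mathcal K$ contains the truth and is compact under convergence of $\pi$ together with locally uniform convergence of $F$ and its first derivatives.

**Algorithm 1.** Minimum distance estimation.

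1. Compute the empirical probabilities of the events $\{X\le x,\ Z=z\}$.
2. Choose $(\hat\pi,\hat F)\in\mathcal K$ to minimise, to within $1/n$, the supremum distance between these probabilities and those implied by (2).
3. Substitute $(\hat\pi,\hat F)$ into (2) for the intervention of interest.

**Proposition 2.** *Under the conditions of Theorem 1(i), every estimated interventional distribution converges almost surely to the true one in total variation.*

## 4 Numerical Illustration

Table 1 evaluates the bounds in Theorems 1 and 2. For two variables they leave one value of $k$ undecided. For 20 variables with binary proxies they differ by less than two percent.

| $p$ | $r$ | $\kappa$ | Identified for $k\le$ | Not identified for $k\ge$ |
|---|---|---|---|---|
| 2 | 5 | 2.5 | 2 | 4 |
| 2 | 21 | 10.5 | 10 | 12 |
| 3 | 30 | 300 | 39 | 390 |
| 4 | 10 | 250 | 106 | 290 |
| 8 | 3 | 273.4 | 145 | 297 |
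| 12 | 2 | 170.7 | 26 | 194 |
| 16 | 2 | 2048 | 1792 | 2080 |
| 20 | 2 | 26214.4 | 25814 | 26254 |

*Table 1. Numbers of confounder levels for which the interventional distributions are, and are not, generically identified.*

## 5 Conclusion

The amount of confounding that proxies can remove from a nonparametric feedback system is governed by the single number $r^{p-1}/p$. Allowing a reverse effect between two variables doubles the number of categories required. Adding variables, each with its own proxy, eventually raises the number of tolerable confounder levels exponentially.

Several questions remain. We do not decide the values of $k$ between the two bounds, and for small systems with $p\ge3$ only case (c) applies. The polynomial $Q$ comes from an elimination argument and is not given in closed form. Special models, such as linear or sparse ones, need not satisfy the condition on $Q$. Our results therefore do not contain those of Min et al. (2025), who also allow a continuous confounder and dependent errors. Finally, we prove consistency but no rate, and estimation near the threshold may require very large samples.

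---

# Supplementary Material

## S1 Proof of Proposition 1

A principal submatrix of $b$ also has spectral radius less than one, so it suffices to treat $I=\emptyset$. Condition on $U=u$ and put $g_i(x)=f_i(x_{-i},Z_i,u,\epsilon_i)$.

The vector $w=(\mathrm{Id}-b)^{-1}\mathbf 1$ is positive and satisfies $bw<w$. Hence $g$ is a contraction in the norm $\max_i|x_i|/w_i$. It follows that $x\mapsto x-g(x)$ is a $C^1$ diffeomorphism with positive Jacobian determinant.

Let $\nu_1,\dots,\nu_p$ be independent of each other and of everything else, with a smooth compactly supported density and distribution function $K$. Let $X^s$ solve $x-g(x)=s\nu$. Then $X^s\to X$ almost surely as $s\downarrow0$. Given $(Z,\epsilon)$, the density of $X^s$ is

$$\det\big[\partial_jK\{(x_i-g_i(x))/s\}\big].$$

The entries are bounded, and row $i$ depends only on $(Z_i,\epsilon_i)$. Multiply by $\prod_i1(Z_i=z_i)$ and take expectations. By independence of the rows, $(X^s,Z)$ has density $\det[\partial_jF^s_{iu}(x,z_i)]$, where $F^s_{iu}$ is the convolution of $F_{iu}$ in $x_i$ with the law of $s\nu_i$. These densities converge locally uniformly to $\det[\partial_jF_{iu}(x,z_i)]$, which is therefore the density of $(X,Z)$ given $U=u$. Averaging over $u$ gives (2). ∎

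## S2 Algebraic setting and a comparison lemma

**Tensors.** Regard $A_{iu}$ as an $r$-vector with entries $A_{iu}(z)$, and $A_i$ as the $r\times k$ matrix with these columns. Let $\Phi_u$ be the tensor with entries $\det[\partial_jA_{iu}(z_i)]$, indexed by words $z=(z_1,\dots,z_p)$. Then $P=P(A)=\sum_u\Phi_u$.

Let $C_{iju}$ be the tensor of $(i,j)$ cofactors, indexed by $z_{-i}$, and put $C_{iu}(\xi)=\sum_j\xi_jC_{iju}$. The product $\otimes_i$ inserts a vector in position $i$, and $e_0,\dots,e_{r-1}$ is the standard basis. We drop $u$ when there is one class. The Laplace expansions and the Piola identity give

$$\Phi=\sum_j\partial_jA_i\otimes_iC_{ij},\qquad \sum_i\partial_vA_i\otimes_iC_i(\xi)=(\xi\cdot v)\Phi,\qquad\sum_j\partial_jC_{ij}=0, \tag{S1}$$

where $\partial_v=\sum_j v_j\partial_j$.

**Differential fields.** In S2–S4, the entries of $A$ lie in a field $\mathbb K$ of characteristic zero with commuting derivations $\partial_1,\dots,\partial_p$. We call $A$ *free* if its entries and all their derivatives are algebraically independent over $\mathbb Q$. Put $\mathbb F=\mathbb K(\xi_1,\dots,\xi_p)$, with indeterminates $\xi_j$, and $\mathcal E=(\mathbb F^r)^{\otimes p}$.

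The ring $D=\mathbb K[\partial_1,\dots,\partial_p]$ of linear differential operators is a Noetherian domain. It therefore has a skew field of fractions $\mathbb D$, with common denominators on either side (McConnell and Robson, 2001, Chapters 1–2).

The *symbol* of a nonzero column in $D^N$ is obtained by keeping its terms of highest order and replacing $\partial$ by $\xi$. Columns whose symbols are linearly independent over $\mathbb F$ are right linearly independent over $\mathbb D$. Indeed, given a relation, clear denominators and take its part of highest order to obtain a relation among the symbols.

**The linearisation.** The linearisation of $P$ at $A$ is the $N\times dk$ matrix $L$ over $D$ given by

$$La=\sum_{u,i,j}\partial_ja_{iu}\otimes_iC_{iju}.$$

We use three families of first-order columns in $LD^{dk}$.

1. The columns of $L$ have first-order parts $e_z\otimes_iC_{iu}(\xi)$. Let $S_u$ be their span for class $u$.

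2. For $j<p$ and a scalar function $h$, vary class $u$ by $a_{iu}=\partial_ph\,\partial_jA_{iu}-\partial_jh\,\partial_pA_{iu}$. This is the Lie derivative along a divergence-free vector field, so $La=\partial_j\Phi_u\,\partial_ph-\partial_p\Phi_u\,\partial_jh$. As an operator in $h$, it has first-order part $\xi_p\partial_j\Phi_u-\xi_j\partial_p\Phi_u$. Let $T_u$ be the span of $S_u$ and these $p-1$ vectors.

3. For $p=2$ only, write $\{f,g\}=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$, with tensor products for vector arguments, and put $\partial_\xi=\xi_1\partial_2-\xi_2\partial_1$. For classes $u$ and $w$, vary $A_{1w}$ by $\{h,A_{1u}\}$ and $A_{2u}$ by $\{h,A_{2w}\}$. The Jacobi identity gives $La=\{h,\{A_{1u},A_{2w}\}\}$, with first-order part $\partial_\xi\{A_{1u},A_{2w}\}$. The case $u=w$ is family 2, up to sign.

Let $\mathcal W(A)\subset\mathcal E$ be the span of all these vectors. For $p\ge3$ it equals $\sum_uT_u$. Primes denote the corresponding objects for a second array $A'$ with $k$ classes.

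**Lemma S1.** *Suppose that $A$ is free, $\dim\mathcal W(A)=dk$ and $P(A')=P(A)$. Then $A'$ is free and $\mathcal W(A')=\mathcal W(A)$.*

*Proof.* The space $\Omega$ of Kähler differentials of $\mathbb K$ over $\mathbb Q$ is a left $D$-module in which $\mathrm d$ commutes with each $\partial_j$ (Johnson, 1969). In characteristic zero, elements are algebraically independent exactly when their differentials are linearly independent. Hence an array is free exactly when the differentials of its entries are linearly independent in $\mathbb D\otimes_D\Omega$.

Differentiating $P(A)=P(A')$ gives

$$L\,\mathrm dA=L'\,\mathrm dA'.$$

Since $\dim\mathcal W(A)=dk$, the matrix $L$ has rank $dk$ over $\mathbb D$. The entries of $L\,\mathrm dA$ therefore span the same $dk$-dimensional space as those of $\mathrm dA$. This space lies in the span of the $dk$ entries of $\mathrm dA'$. Thus $A'$ is free, and $\mathrm dA'=R\,\mathrm dA$ for an invertible matrix $R$ over $\mathbb D$.

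It follows that $L=L'R$, so $L$ and $L'$ have the same right column space, of dimension $dk$. If $\mathcal W(A')\not\subset\mathcal W(A)$, this space would contain $dk+1$ columns with independent symbols, which is impossible. Since $A'$ is free, $\mathcal W(A')$ also has dimension $dk$. ∎

## S3 The symbol spaces

The vectors above are polynomials in $\xi$ and in the first and second derivatives of $A$. For free $A$ these quantities are indeterminates, and we may specialise them to numbers in two ways.

First, the dimension of a span can only fall under specialisation. Second, suppose the dimension of a span $T$ does not fall. Then the dimension of $\{c:\mathbb F^r\otimes_ic\subset T\}$ can only rise, since this set is the kernel of a matrix whose entries are regular at the chosen point.

**Lemma S2.** *Let $p\ge3$ and consider one free class.*

*(i) $\dim T=d$ and $\Phi\in T$.*

*(ii) For each $i$, the tensors $C_{i1},\dots,C_{ip}$ are linearly independent.*

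*(iii) If $(p,r)\ne(3,2)$ and $\mathbb F^r\otimes_ic\subset T$, then $c\in\mathbb F\,C_i(\xi)$.*

*Proof.* The second identity in (S1) shows that $\Phi\in S$. Taking $\xi\cdot v=0$, it also gives $p-1$ independent relations among the $d$ generators of $S$. Hence $\dim T\le d$.

By symmetry we may take $i=p$ in (ii) and (iii). Specialise to the derivatives at $x=0$ of

$$A_j(0)=x_j,\quad A_j(1)=t_jx_p+x_j^2/2\quad(j<p),\qquad A_p(0)=\sum_{j<p}x_j,\quad A_p(1)=t_px_p,$$

with all other entries zero. Take $\xi=(0,\dots,0,1)$. The *weight* of a word is its number of nonzero letters.

At $x=0$, each $C_i(\xi)$ equals $\pm e_0^{\otimes(p-1)}$. So $S$ is spanned by the words of weight at most one, and has dimension $1+p(r-1)=d-p+1$.

Let $[j,l]$ be the word with ones in positions $j,l$ and zeros elsewhere. The entry of $\Phi$ at $[j,p]$ is $t_px_j$. For distinct $j,l<p$, its entry at $[j,l]$ is $-(t_lx_j+t_jx_l)$. Entries of weight at least three are $O(|x|^2)$, since three rows are parallel at $x=0$. Entries containing a letter greater than one vanish. Therefore

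$$\partial_j\Phi\equiv t_p[j,p]-\sum_{l<p,\ l\ne j}t_l[j,l]\pmod S,\qquad j<p.$$

Take $t=(0,\dots,0,1)$. These $p-1$ vectors are independent, which proves (i). If $r\ge3$, then $e_2\otimes_pc\in T$ forces $c$ to be a multiple of the zero word. This proves (iii) for $r\ge3$.

Now take $t=(1,\dots,1,0)$. If $p\ge4$, the vectors are again independent, because $v_j+v_l=0$ for all distinct $j,l<p$ forces $v=0$. No element of $T$ involves a word of weight two with a nonzero last letter. So $e_1\otimes_pc\in T$ forces $c$ to be a multiple of the zero word. This proves (iii) for $p\ge4$.

Finally, keep this $t$, let $p\ge3$ and let $\xi$ be arbitrary. The entry of $C_p(\xi)$ at the zero word is $\xi_p$, and its entry at the word with a single one in position $j$ is $-\xi_j$. This proves (ii). ∎

Let $\theta_u$ denote the first and second derivatives of class $u$, so that $T_u=T(\theta_u)$. The next lemma is a version of Lemma 3.2 of Taveira Blomenhofer and Casarotti (2023), with the same proof.

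**Lemma S3.** *Let $p\ge3$. Let $Y\subset\mathcal E$ be a subspace defined over a subfield $\mathbb F_0\supset\mathbb Q(\xi)$. Let the coordinates of $\theta_1,\theta_2,\dots$ be algebraically independent over $\mathbb F_0$, enlarging $\mathbb F$ if necessary. Put $V_m=T_1+\dots+T_m$. If $Y\cap V_m\ne0$, then $V_{m+\dim Y-1}=\mathcal E$.*

*Proof.* The dimensions of $Y\cap V_j$ are nondecreasing and at most $\dim Y$. Hence some $j$ with $m\le j\le m+\dim Y-1$ satisfies

$$Y_0:=Y\cap V_j=Y\cap V_{j+1}\ne0.$$

These dimensions are the same for all algebraically independent tuples. So replacing one of $\theta_1,\dots,\theta_j$ by a new independent tuple leaves the intersection with $Y$ unchanged. We can replace all $j$ of them, one at a time.

The group $\mathrm{GL}_r(\mathbb Q)^p$ acts on classes and on $\mathcal E$, and $T(g\theta)=gT(\theta)$. Using $g^{-1}\theta_{j+1},\dots,g^{-1}\theta_{2j}$ as replacements gives

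$$gY_0\subset T_{j+1}+\dots+T_{2j}$$

for every $g$. These group elements span all endomorphisms of $\mathcal E$. The right side therefore equals $\mathcal E$, and so does $V_j$. ∎

**Lemma S4.** *Let $p=2$ and let $A$ be free.*

*(i) If $r\ge2k+1$, then $\dim\mathcal W(A)=dk$. Moreover, for $i=1,2$, the set of $\alpha$ with $\alpha\otimes_i\mathbb F^r\subset\mathcal W(A)$ is the column space of $\partial_\xi A_i$.*

*(ii) If $k\le r\le2k$, then $\mathcal W(A)=\mathcal E$.*

*Proof.* Let $E_i$ be the column space of $\partial_\xi A_i$. Then

$$S:=\sum_uS_u=E_1\otimes\mathbb F^r+\mathbb F^r\otimes E_2$$

has dimension $2rk-k^2$, and $\mathcal E/S=(\mathbb F^r/E_1)\otimes(\mathbb F^r/E_2)$. Family 3 adds $k^2$ vectors, so $\dim\mathcal W(A)\le dk$.

Specialise to $\xi=(1,0)$, and let $\partial_2A_1$ and $\partial_2A_2$ both consist of $k$ standard basis vectors. Call the remaining basis vectors $\phi_0,\dots,\phi_{r-k-1}$. Modulo $S$, the vectors of family 3 are

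$$\partial_1A_{1u}\otimes\partial_2^2A_{2w}-\partial_2^2A_{1u}\otimes\partial_1A_{2w}.$$

For (i), take $\partial_1A_{iu}=\phi_{u-1}$ and $\partial_2^2A_{iu}=\phi_u$. Identify $\phi_a\otimes\phi_c$ with the monomial $s^at^c$. The vectors become $(t-s)s^{u-1}t^{w-1}$. They are independent, and their span contains no nonzero polynomial in $s$ alone or in $t$ alone. Both claims follow by specialisation.

For (ii), take $\partial_2^2A_1=0$ and $\partial_1A_{1u}=\partial_2^2A_{2u}=\phi_{u-1}$ for $u\le r-k$. The vectors then span $\mathcal E/S$. ∎

## S4 Uniqueness for free arrays

**Proposition S1.** *Assume (a), (b) or (c) of Theorem 1. If $A$ is free and $P(A')=P(A)$, then there are $k\times k$ matrices $M_1,\dots,M_p$ over $\mathbb K$ such that, for all indices,*

$$\partial_jM_i=0,\qquad\partial_jA_i'=(\partial_jA_i)M_i,\qquad\sum_{v=1}^k\prod_{i=1}^p(M_i)_{u_iv}=1(u_1=\dots=u_p). \tag{S2}$$

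*Proof in case (a).* Lemmas S1 and S4 give $\partial_\xi A_i'=(\partial_\xi A_i)M_i$ for some matrix $M_i$ over $\mathbb F$. The matrix $[\partial_1A_i,\partial_2A_i]$ has rank $2k$. Applying a left inverse shows that $\xi_1M_i$ and $\xi_2M_i$ are both linear forms in $\xi$. Hence $M_i$ does not depend on $\xi$, and the second identity in (S2) holds.

Equating mixed derivatives gives $\partial_1A_i\,\partial_2M_i=\partial_2A_i\,\partial_1M_i$. By the rank condition, $M_i$ is constant. Finally,

$$P(A')=\partial_1A_1\,M_1M_2^{\mathrm T}\,\partial_2A_2^{\mathrm T}-\partial_2A_1\,M_1M_2^{\mathrm T}\,\partial_1A_2^{\mathrm T}.$$

Comparing with $P(A)$ and using the same ranks gives $M_1M_2^{\mathrm T}=\mathrm{Id}$.

*Proof in case (c).* Lemmas S1 and S2 give $T'=T$, and hence $C_i'(\xi)=\gamma_iC_i(\xi)$ with $\gamma_i\ne0$. The entries of both sides are linear forms in $\xi$, and $C_i(\xi)$ has two entries that are not proportional. So $\gamma_i\in\mathbb K$.

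The first identity in (S1) and Lemma S2(ii) now give $\nabla A_i'=m_i\nabla A_i$, with $m_i=1/\gamma_i$. Equating mixed derivatives shows that $\nabla m_i$ is parallel to both $\nabla A_i(0)$ and $\nabla A_i(1)$. It therefore vanishes. Since $\Phi'=\Phi\ne0$, we have $\prod_im_i=1$.

*Proof in case (b).* Here $(p,r)\ne(3,2)$. By case (c) we may assume $k\ge2$. We show that the two models have the same tensors $\Phi_u$, in four steps.

**Step 1: the spaces $T_u$ are well separated.** Fix $u$ and $i$. Subtract multiples of $\xi$ from the gradients $\nabla A_{ju}(z)$, $j\ne i$, to remove their last coordinates. Call the resulting $(p-1)$-vectors $y_j(z)$, and let $J$ be the invertible matrix with rows $y_j(0)$. Then

$$C_{iu}(\xi)=\pm\xi_p\det J\cdot\big(\det[y_j(z_j)J^{-1}]_{j\ne i}\big)_{z_{-i}}.$$

The last factor is a polynomial in the $(r-1)(p-1)^2$ coordinates of the vectors $y_j(z)J^{-1}$ with $z\ge1$. Let $N_{iu}$ be the span of its partial derivatives with respect to these coordinates. It is defined over $\mathbb Q(\xi,\theta_u)$. By the chain rule, every derivation $\delta$ of $\mathbb F$ satisfies

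$$\delta C_{iu}(\xi)\in\mathbb F\,C_{iu}(\xi)+N_{iu}. \tag{S3}$$

For a letter $z$, put $Y=T_u+e_z\otimes_iN_{iu}$. Then

$$\dim Y\le rp+(r-1)(p-1)^2\le(r-1)p^2+1.$$

Suppose that $Y$ met $\sum_{w\ne u}T_w$ nontrivially. By Lemma S3, $\mathcal E$ would be spanned by $k-2+\dim Y\le\kappa-1$ spaces of dimension $d$. This is impossible, since $\dim\mathcal E=\kappa d$. Consequently the sum $\sum_uT_u$ is direct, and

$$Y\cap\mathcal W(A)=T_u. \tag{S4}$$

Lemma S1 now shows that $A'$ is free and $\mathcal W(A')=\mathcal W(A)$.

**Step 2: rescaling one competing class.** Fix a class $v$ of $A'$. Since $A'$ is free, there is a derivation $\delta$ of the field generated by its derivatives such that

$$\delta(\partial^\alpha A'_{1v})=\partial^\alpha A'_{1v}\quad\text{for all }\alpha,$$

and $\delta$ annihilates all derivatives of the other entries. Extend $\delta$ to $\mathbb K$, which is possible in characteristic zero, and then to $\mathbb F$ by $\delta\xi=0$. The extension need not commute with the $\partial_j$.

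Each generator of $\mathcal W(A')$ is sent to itself or to zero. Hence $\delta\mathcal W(A)\subset\mathcal W(A)$. Also,

$$\Phi_v'=\delta P=\sum_u\delta\Phi_u. \tag{S5}$$

**Step 3: $\delta$ only rescales each $\Phi_u$.** The vector $e_z\otimes_i\delta C_{iu}(\xi)$ lies in $\mathcal W(A)$ by Step 2, and in $Y$ by (S3). By (S4) it lies in $T_u$. This holds for every letter $z$, so Lemma S2(iii) gives $\delta C_{iu}(\xi)=\gamma_{iu}C_{iu}(\xi)$. As in case (c), $\gamma_{iu}\in\mathbb K$.

Fix a word $z$ and consider the cofactor matrix of $[\partial_jA_{iu}(z_i)]$. The derivation $\delta$ multiplies its $i$th row by $\gamma_{iu}$, and its determinant is $\Phi_u(z)^{p-1}$. Therefore

$$(p-1)\,\delta\Phi_u=\Big(\sum_i\gamma_{iu}\Big)\Phi_u .$$

By (S5), $\Phi_v'$ lies in the span of $\Phi_1,\dots,\Phi_k$.

**Step 4: matching the classes.** We use the trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). In characteristic zero, if an irreducible nondegenerate projective variety has codimension at least $k$, then the span of $k$ general points meets the variety only in those points.

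Apply this to the projectivised closure of the set of all tensors $\Phi$. This variety is irreducible and defined over $\mathbb Q$. It is nondegenerate because it is invariant under $\mathrm{GL}_r^p$. Its codimension is at least $N-rp^2$, and $N-rp^2\ge k$ because $N-\kappa\ge\kappa\ge p^2$. Since $A$ is free, the $\Phi_u$ are general points.

It follows that $\Phi'_v=c_v\Phi_{\sigma(v)}$ for some $c_v$ and $\sigma(v)$. The $\Phi_u$ are linearly independent by Step 1, and $\sum_v\Phi_v'=\sum_u\Phi_u$. Hence $\sigma$ is a permutation and every $c_v=1$. Applying case (c) to each matched pair gives (S2). ∎

## S5 Proof of Theorem 1

**Construction of $Q$.** Let $\mathcal R$ be the ring of differential polynomials over $\mathbb Q$ in $(A,A')$. Let $\mathcal I$ be the differential ideal generated by the entries of $P(A)-P(A')$. Define the Wronskian matrices

$$H_i=[\partial_1^aA_{iu}(0)]_{a,u=1}^k,$$

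and define $H_i'$ likewise. The matrices in Proposition S1 must be $M_i=H_i^{-1}H_i'$. Substitute this into (S2) and multiply by a power of $\prod_i\det H_i$. This gives finitely many elements $G$ of $\mathcal R$.

For each $G$, we claim that some nonzero differential polynomial $Q_G$ in $A$ alone satisfies $Q_GG\in\sqrt{\mathcal I}$. If not, $\mathcal I$ is disjoint from the multiplicative set of all products $Q_0G^e$, where $Q_0\ne0$ involves only $A$ and $e\ge0$. In a differential $\mathbb Q$-algebra, a differential ideal disjoint from a multiplicative set lies in a prime differential ideal disjoint from that set (Kaplansky, 1957, Chapters I–II). In the fraction field of the quotient by this prime, $A$ is free, $P(A')=P(A)$ and $G\ne0$. This contradicts Proposition S1.

Put $Q=\prod_GQ_G\prod_i\det H_i$.

**Parts (i) and (ii).** Let $A$ and $A'$ now be the smooth arrays of the two models. If the competitor has fewer than $k$ classes, add copies of one class with probability zero. Proposition 1 gives $P(A')=P(A)$ everywhere, so every element of $\sqrt{\mathcal I}$ evaluates to zero. Thus (S2) holds on $O_Q=\{Q(A)\ne0\}$, with $M_i=H_i^{-1}H_i'$. This set is open, and it is dense because $Q(A)$ is nowhere flat.

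We next show that $M_i$ is the same on all components of $O_Q$. Write $\rho=\partial_1A_i(\cdot,0)$ and $\rho'=\partial_1A_i'(\cdot,0)$, as row vectors of length $k$. On $O_Q$ we have $\partial^\alpha\rho'=(\partial^\alpha\rho)M_i$ for every $\alpha$.

At any point $x_0$, the rows $\partial^\alpha\rho(x_0)$ span $\mathbb R^k$. Otherwise $\rho c$ would be flat at $x_0$ for some constant vector $c\ne0$. Then $\det H_i$, and hence $Q(A)$, would be flat there too. Choosing $k$ independent rows expresses $M_i$ near $x_0$ as the restriction of a smooth function. Its gradient vanishes on a dense set, so it is constant near $x_0$. Since $\mathbb R^p$ is connected, $M_i$ is one constant matrix, and (S2) holds everywhere.

Integrating in $x_i$ from $-\infty$ gives $A_i'=A_iM_i$. Let $\omega_i$ be the row vector $\lim_{x_i\to\infty}\sum_zA_i(x,z)$. Then $\omega_1=\pi$, $\omega_i=(1,\dots,1)$ for $i\ge2$, and $\omega_i'=\omega_iM_i$. Formula (2) can be written as

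$$\sum_u\ \prod_{i\in I}\omega_{iu}\ \det[\partial_jA_{iu}(x,z_i)]_{i,j\notin I}.$$

Each summand is multilinear, with one argument for each $i$. By the last identity in (S2), the sum is the same for $A'$ and $A$. This proves (i).

For $p\ge3$, that identity is a $k$-term decomposition of the diagonal tensor, which is unique up to order and scaling (Kruskal, 1977). So the $M_i$ are diagonal after one common permutation, and their product is the identity. The relations $\omega_i'=\omega_iM_i$ force $M_i=\mathrm{Id}$ for $i\ge2$, and then $M_1=\mathrm{Id}$. This proves (ii).

**Part (iii).** We use a standard infinite-codimension argument (Tougeron, 1972). Let $Q$ have order $s$. Let $\Sigma_\ell$ be the algebraic set of complex $(s+\ell)$-jets at the origin for which all derivatives of $Q(A)$ up to order $\ell$ vanish there.

Any finite jet at the origin is attained by a polynomial array that also has $Q(A)\ne0$ at a second point, by Hermite interpolation. For this array, $Q(A)$ is a nonzero polynomial, so it is not flat at the origin. Hence, for large $\ell'$, the set $\Sigma_{\ell'}$ does not contain the full preimage of any irreducible component of $\Sigma_\ell$. These preimages are irreducible and their union contains $\Sigma_{\ell'}$. So $\operatorname{codim}\Sigma_{\ell'}>\operatorname{codim}\Sigma_\ell$.

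Choose $\ell$ with $\operatorname{codim}\Sigma_\ell>p$. The real points of $\Sigma_\ell$ form a closed finite union of manifolds of codimension greater than $p$. By Thom's transversality theorem, the arrays whose jets avoid this set at every $x\in\mathbb R^p$ form an open dense set (Golubitsky and Guillemin, 1973, Chapter II). For these arrays $Q(A)$ is nowhere flat. Since $F\mapsto A$ is a linear isomorphism and $\mathcal F$ is open, (iii) follows. ∎

## S6 Proof of Theorem 2

By symmetry it suffices to treat $i=1$, and then to intersect finitely many open dense sets. Thus $\tau_1=\sum_{u,z}A_{1u}(z)$.

We use the implicit function theorem of Gromov (1986, Section 2.3.2, Main Theorem) in the following form. De Leo (2017) gives an exposition of the method.

> Let $\Theta$ be a smooth nonlinear differential operator on vector-valued functions on an open set $O$. Suppose that, at every function satisfying an open condition on finitely many derivatives, the linearisation of $\Theta$ has a right inverse. Suppose that this inverse is a linear differential operator whose coefficients depend smoothly on finitely many derivatives of the function. Let $a$ be smooth and satisfy the condition, and let $g$ be smooth and compactly supported in $O$. Then, for small $|t|$, there is a smooth $a^t$ with $\Theta(a^t)=\Theta(a)+tg$. It equals $a$ outside a fixed compact subset of $O$, and $a^t\to a$ in $C^1$ as $t\to0$.

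The last sentence consists of the locality and continuity assertions of that theorem.

**Step 1: enough classes give full rank.** Put $k_0=\lceil r/2\rceil$ if $p=2$, and $k_0=\lfloor\kappa\rfloor+d-1$ if $p\ge3$. By hypothesis $k\ge k_0+1$. We claim that $k_0$ free classes satisfy $\mathcal W=\mathcal E$.

For $p=2$ this is Lemma S4(ii). For $p\ge3$, the $\lfloor\kappa\rfloor+1$ spaces $T_1,\dots,T_{\lfloor\kappa\rfloor+1}$ cannot form a direct sum, since each has dimension $d$. One of them meets the sum of the others nontrivially. Apply Lemma S3 with that space as $Y$.

Let $A$ be free, let $\mathbb K$ be the differential field it generates, and let $\mathbb K_0$ be the subfield generated by the first $k_0$ classes. The corresponding block $L_0$ of $L$ has rank $N$. Clearing denominators in a right inverse gives

$$L_0R=q\,\mathrm{Id}_N, \tag{S6}$$

where $R$ and $q\ne0$ are differential operators with coefficients in $\mathbb K_0$.

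**Step 2: the operator.** Put $\Psi_j(A)=\sum_uA_{1u}\otimes_1C_{1ju}$. By (S1), $\sum_j\partial_j\Psi_j=P$. Introduce additional tensor-valued unknowns $\eta_{jl}=-\eta_{lj}$, and define

$$\Theta(A,\eta)=\Big(\big(\Psi_j(A)+\textstyle\sum_l\partial_l\eta_{jl}\big)_{j=1}^p,\ \tau_1(A)\Big).$$

The divergence of the first component is $P(A)$, whatever $\eta$ is. Let $\Lambda$ be the linearisation of $\Theta$, and let $\Lambda^*$ be its formal adjoint. Their coefficients depend only on $A$.

**Step 3: the adjoint has no nonzero solution.** Suppose that $\Lambda^*(\beta_1,\dots,\beta_p,\mu)=0$ in some differential field extension of $\mathbb K$. The equations dual to $\eta$ say that $\partial_l\beta_j=\partial_j\beta_l$. We may therefore adjoin a tensor $\lambda$ with $\partial_j\lambda=\beta_j$.

The equations dual to $A$ become $L^*\lambda=\mu\chi$, where $\chi$ is the indicator vector of the entries with $i=1$. By the Piola identity, they read

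$$-\sum_{z_{-i}}\sum_jC_{iju}(z_{-i})\,\partial_j\lambda(z)=\mu\,1(i=1)\qquad\text{for all }u,i,z_i. \tag{S7}$$

Taking adjoints in (S6) gives $q^*\lambda=R^*(\mu\chi)$, with $\chi$ restricted to the first $k_0$ classes. So each entry of $\lambda$ is differentially algebraic over the differential field generated by $\mathbb K_0$ and $\mu$. Let $\mathbb K_1$ be the differential field generated by $\mathbb K_0$, $\lambda$ and $\mu$. Its differential transcendence degree over $\mathbb K_0$ is at most one.

The $d$ entries of class $u=k_0+1$ are differentially independent over $\mathbb K_0$. Differential transcendence degree is additive (Kolchin, 1973, Chapter II), so some $d-1$ of them remain differentially independent over $\mathbb K_1$. Let the omitted entry belong to $A_{iu}$. Then the gradients of all $A_{ju}(z)$ with $j\ne i$ are algebraically independent over $\mathbb K_1$.

For this $u$ and $i$, equation (S7) is therefore a polynomial identity in these gradients. Its left side is homogeneous of degree $p-1\ge1$, and different pairs $(z_{-i},j)$ contribute different monomials. Its right side has degree zero. Hence every $\partial_j\lambda(z)$ vanishes. So $\beta=0$, and (S7) with $i=1$ gives $\mu=0$.

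**Step 4: a right inverse.** Let $\mathcal N$ be the quotient of the left $D$-module of rows of length $pN+1$ by the submodule generated by the rows of $\Lambda^*$. The symmetric algebra of $\mathcal N$ over $\mathbb K$ is a domain, and the $\partial_j$ extend to it. Its fraction field is a differential extension of $\mathbb K$ in which the images of the unit rows solve the adjoint system. By Step 3 these images vanish, so $\mathcal N=0$.

Thus $\Gamma\Lambda^*=\mathrm{Id}$ for some matrix $\Gamma$ over $D$, and taking adjoints gives $\Lambda\Gamma^*=\mathrm{Id}$. Let $Q^+$ be a common denominator of the coefficients of $\Gamma^*$. It is a nonzero differential polynomial in $A$. The identity $\Lambda\Gamma^*=\mathrm{Id}$ then holds for every smooth array wherever $Q^+(A)\ne0$.

**Step 5: the equivalent models.** The set of $F\in\mathcal F$ for which $Q^+(A)$ is not identically zero is open. It is dense, because the jet at one point can be moved by an arbitrarily small compactly supported perturbation.

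For such an $F$, choose a ball $O$ on which $Q^+(A)\ne0$. Apply Gromov's theorem with $a=(A,0)$ and $g=(0,h)$, and extend the resulting $A^t$ by $A$ outside $O$. Taking the divergence of the first component gives $P(A^t)=P(A)$. The second component gives $\tau_1(A^t)=\tau_1(A)+th$.

Keep $\pi$ fixed, and let $F^t$ correspond to $A^t$. It agrees with $F$ outside a compact set, so it has the same limits. It is close to $F$ in $C^1$, so it satisfies the same strict inequalities when $|t|$ is small. Hence $F^t\in\mathcal F$. ∎

## S7 Proof of Proposition 2

By the Glivenko–Cantelli theorem, the empirical probabilities converge uniformly to the true ones almost surely. Work on this event. Since the truth belongs to $\mathcal K$, the fitted probabilities also converge to the true ones.

Every subsequence of $(\hat\pi,\hat F)$ has a further subsequence converging to some $(\pi',F')\in\mathcal K$. Along it, each density (2) converges pointwise to the corresponding density for $(\pi',F')$. By Scheffé's lemma it converges in total variation.

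Taking $I=\emptyset$ shows that $(\pi',F')$ gives the true observed law. By Theorem 1, it gives the true interventional distributions. Every subsequence thus has a further subsequence with the required limit. ∎
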